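\documentclass{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sech}{\mathop{\rm sech}\nolimits}

\begin{document}

\title[Sherrington-Kirkpatrick model at large order]%
{Sherrington-Kirkpatrick model at large order: complete monotonicity
and the range of the truncated expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expansions of the zero field Sherrington-Kirkpatrick free energy functional
around the paramagnetic and the Replica Symmetric (RS) solutions are studied at
arbitrary order $K$, for Parisi order parameters $0\le Q(x)\le1$. We prove that,
up to a linear term, the single site functional has derivatives of alternating
sign, to all orders, in the increments of $Q$. Every truncation of odd order
therefore bounds the free energy at all $T<T_c=1$. High orders nevertheless fail.
Around the paramagnetic solution, for large even $K$, a Full Replica Symmetry
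Broken solution exists for $0<1-T\le(1-o(1))\,\rme\pi^2/8K$, and $Q=0$ is the only
solution for $1-T\ge(1+o(1))\,\rme\pi^2/8K$. Around the RS solution no odd order
$K\ge3$ allows $Q(0)=0$, and at fixed $T$ all solutions become replica symmetric
as $K\to\infty$.
\end{abstract}
\maketitle

\section{Introduction:}
Consider $N$ Ising spins in zero field with the Sherrington-Kirkpatrick (SK)
energy \cite{SK}
\begin{equation}
{\cal H}=-\sum_{i<j}J_{ij}\,\sigma_i\sigma_j ,
\end{equation}
the $J_{ij}$ being independent centred Gaussians of variance $1/N$. Throughout,
the temperature $T=1/\beta$ lies in $(0,1)$. Parisi's order parameter \cite{Parisi}
is a nondecreasing, left continuous function $Q(x)\in[0,1]$ on $(0,1]$, and we set
$Q(0)=Q(0^+)$. We write $p=\beta^2Q$, call $\mu$ the law of $p(x)$ for uniform $x$,
and put $m(u)=\mu([0,u])$. For any $L\ge p(1)$ let
\begin{equation}
\fl
\partial_u\Phi=-\frac12\left(\Phi''+m(u)\,\Phi'^2\right),\quad
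\Phi(L,y)=\ln\cosh y,\quad \Omega[p]=\Phi(0,0)-\frac L2 ,
\end{equation}
where primes are $y$ derivatives. The single site functional $\Omega$ does not
depend on $L$. In replica language it is the $n\to0$ limit of
$n^{-1}\ln[2^{-n}\Tr\exp(\beta^2\sum_{a<b}Q_{ab}\sigma_a\sigma_b)]$. The free
energy per spin is \cite{Guerra,Talagrand}
\begin{equation}
\fl
-\beta f=\min_{0\le p\le\beta^2}{\cal P}[p],\qquad
{\cal P}[p]=\ln2+\frac{\beta^2}{4}+\frac{T^2}{4}\int_0^1p(x)^2\,\rmd x+\Omega[p].
\end{equation}

Many calculations replace $\Omega$ by a polynomial \cite{Parisi,BM}. Crisanti and
De Dominicis \cite{CD} examined its fourth order Taylor polynomials around the
paramagnetic (PM) solution $Q=0$ and around the Replica Symmetric (RS) solution
$Q=q>0$. They reported a Full Replica Symmetry Broken (FRSB) solution down to
$T=0.915$ in the first case, and down to $T=0.549$, with $Q(0)\ne0$, in the
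second. They suggested that further terms, probably all of them, would be needed
to enlarge the range and to restore $Q(0)=0$. Earlier, Crisanti and Rizzo
\cite{CR} had argued that the complex singularities of $\ln\cosh y$ make the
series in $1-T$ diverge, and had proposed a Borel singularity at $-\pi^2/8$.

The sign properties of $\Omega$ known to us stop at second order. Auffinger and
Chen proved convexity in $\mu$ \cite{ACu}, and concavity of the Parisi formula in
$\beta^2$ \cite{ACl}. Chen, Issa and Mourrat \cite{CIM}, using inequalities of
Panchenko \cite{Pan}, proved that $\Omega$ is concave in $p$; see also
\cite{Ho,CHI}. A conditional inequality of higher order is due to Lopatto
\cite{Lop}: on a gap of the support of $\mu$, the Replicon susceptibility has
positive second derivative wherever its first derivative vanishes. With it he
established FRSB for all $T<1$, after Zhou \cite{Zhou} had done so near $T_c$.

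Here we ask what the further terms actually do. Does the error of a truncation have
a sign, and what happens to the range of temperatures when the order $K$ is large?
Both questions are answered through one property, namely that the signs of
$\Omega$ alternate to all orders (Theorem \ref{th:cm}). It contains the concavity
in $p$, and it removes the condition from Lopatto's zero field inequality
(Theorem \ref{th:rep}). It implies that odd truncations are bounds (Theorem
\ref{th:bd}), that the solutions of the RS expansion lose their symmetry breaking
as $K\to\infty$ (Theorem \ref{th:rs}), and that for even $K$ the FRSB range of
the PM expansion {\it shrinks} like $\rme\pi^2/8K$ (Theorem \ref{th:pm}).

Section \ref{sec:exp} derives the sign property and Section \ref{sec:st} applies
it to the stationarity equation. The RS and PM expansions are treated in Sections
\ref{sec:rs} and \ref{sec:pm}, and Section \ref{sec:con} collects the conclusions.
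Two technical steps are placed in the appendices.

\section{Expansion of the free energy functional to all orders:}
\label{sec:exp}
Let $b=0$ for the PM expansion and $b=\beta^2q$ for the RS expansion. For
$0\le\epsilon\le1$ put $p_\epsilon=b+\epsilon(p-b)$ and
$u_\epsilon=b+\epsilon(u-b)$. For a smooth function $A(\epsilon)$ write
$[A]_K=\sum_{l\le K}A^{(l)}(0)/l!$. The truncation of order $K\ge2$ is
\begin{equation}
\Omega_K[p]=\bigl[\,\Omega[p_\epsilon]\,\bigr]_K .
\end{equation}
We define ${\cal P}_K$ and $f_K$ by putting $\Omega_K$ in place of $\Omega$. The
case $K=4$ is that of \cite{CD}.

We compute with step functions. \ref{app:lim} shows that the truncations exist for
every $p$ and are continuous, so that non-strict inequalities carry over. Let
\begin{equation}
\fl
p(x)=\sum_{r=1}^Rt_r\,{\bf 1}\{x>m_r\},\qquad
1=m_0\ge m_1\ge\dots\ge m_R\ge0,\qquad t_r\ge0,
\end{equation}
and $L=\sum_rt_r$. The levels are thus numbered from the top, and a level of zero
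length may be inserted or deleted at will. With $H_t=\exp(t\,\partial_y^2/2)$ the
heat semigroup and $\phi_0=\ln\cosh y$, define
\begin{equation}
\label{eq:rec}
U_r=\rme^{m_r\phi_r}=\rme^{-m_r^2t_r/2}\,H_{t_r}\,\rme^{m_r\phi_{r-1}},
\end{equation}
and $\phi_r=H_{t_r}\phi_{r-1}$ if $m_r=0$. The Cole-Hopf transformation gives
\begin{equation}
F(t):=\phi_R(t,y=0)=\Omega[p]+\frac12\int_0^1p(x)\,\rmd x .
\end{equation}
By induction $\phi_r$ is even in $y$, satisfies $|\phi_r'|\le1$, and is smooth in
$(t,m,y)$ up to the boundary. Its $t$ and $y$ derivatives are bounded in $y$. In
the next two subsections we take $m_R>0$; the conclusions for $\phi_r$ and
$\rme^{-a\phi_r}$ extend to $m_R=0$ by continuity.

\subsection{Dependence on the field}
Put ${\cal D}=-y^{-1}\partial_y$. Let ${\cal G}_l$ be the class of smooth even
functions $A$ with $A,{\cal D}A,\dots,{\cal D}^lA\ge0$, and let
${\cal G}=\bigcap_l{\cal G}_l$. Each ${\cal G}_l$ is closed under sums, products
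and dilations of $y$. By Bernstein's theorem in the variable $y^2/2$, an element of
${\cal G}$ is a positive mixture of Gaussians $\rme^{-ay^2/2}$, $a\ge0$. Hence
$H_t$ preserves ${\cal G}$. Define
\begin{equation}
\fl
h_r=U_r\,(1-\phi_r'^2),\qquad
g_r=U_r\,\phi_r''-m_rh_r=\frac{1}{m_r}\left(U_r''-m_r^2U_r\right).
\end{equation}

Suppose that $g_r\in{\cal G}$. Dropping the index $r$ and writing
$\omega=\phi'/y$, we have the identities
\begin{eqnarray}
\phi''=\rme^{-m\phi}(g+mh),\qquad &\omega(y)=\int_0^1\phi''(\theta y)\,\rmd\theta,
\label{eq:id1}\\
{\cal D}h=\omega\,(2g+mh),\qquad &{\cal D}\,\rme^{-a\phi}=a\,\omega\,\rme^{-a\phi}.
\label{eq:id2}
\end{eqnarray}
The functions $h$ and $\rme^{-a\phi}$, $a\ge0$, are nonnegative, so they lie in
${\cal G}_0$. If they all lie in ${\cal G}_l$, then (\ref{eq:id1}) puts $\phi''$ and
$\omega$ in ${\cal G}_l$, and (\ref{eq:id2}) puts $h$ and $\rme^{-a\phi}$ in
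${\cal G}_{l+1}$. They therefore lie in ${\cal G}$.

Now $g_0=0$. Applying $\partial_y^2-m_r^2$ to (\ref{eq:rec}) gives, with
$d_r=m_{r-1}-m_r\ge0$,
\begin{equation}
g_r=\rme^{-m_r^2t_r/2}\,H_{t_r}
\left[\rme^{-d_r\phi_{r-1}}\,(g_{r-1}+d_rh_{r-1})\right].
\end{equation}
Induction on $r$ then shows that
\begin{equation}
\label{eq:gm}
g_r\in{\cal G},\qquad \rme^{-a\phi_r}\in{\cal G}\qquad
\mbox{for all $r$ and all $a\ge0$.}
\end{equation}

\subsection{Dependence on the increments}
\label{sec:inc}
Call an even function of $y$ positive definite (PD) if it is the Fourier transform
of a finite positive measure. Elements of ${\cal G}$ are PD. The property is
preserved by sums, products, $H_t$ and, for smooth functions, $-\partial_y^2$. We
say that $A(t,y)$ is {\it alternating} if $(-1)^{|\alpha|-1}\partial_t^\alpha A$ is
PD for every $t$ and every multi-index $\alpha\ne0$.

Suppose that $U_r$ is alternating. Let $\psi(U)$ be $U^\rho$ with $0<\rho\le1$, or
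$\ln U$, or $-U^{-a}$ with $a\ge0$. The chain rule reads
\begin{equation}
\partial_t^\alpha\psi(U_r)=\sum_\pi\psi^{(|\pi|)}(U_r)\prod_{I\in\pi}\partial_t^IU_r ,
\end{equation}
where $\pi$ runs over the partitions of the $|\alpha|$ derivatives into blocks $I$.
In all three cases $(-1)^{|\pi|-1}\psi^{(|\pi|)}(U_r)$ is a nonnegative multiple of
a nonpositive power of $U_r$, and so is PD by (\ref{eq:gm}). The product over
blocks is $(-1)^{|\alpha|-|\pi|}$ times a PD function. Hence $\psi(U_r)$ is
alternating.

We show next that $U_{r+1}$ is alternating. By (\ref{eq:rec}), $-\partial_{t_{r+1}}$
acts on it as $(m_{r+1}^2-\partial_y^2)/2$, which preserves PD functions. So two
cases suffice. The first is $\partial_{t_{r+1}}U_{r+1}=m_{r+1}g_{r+1}/2$, which is
PD by (\ref{eq:gm}). The second is a derivative in $t_1,\dots,t_r$ only. It passes
through $H_{t_{r+1}}$ and falls on $U_r^\rho$, $\rho=m_{r+1}/m_r$, which is
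alternating.

The induction starts because $U_0$ does not depend on $t$. We conclude that
$\phi_r$ and $-\rme^{-a\phi_r}$ are alternating for every $r$.

A PD function is nonnegative at $y=0$. Each $A=\partial_{t_r}F$ is therefore
completely monotone, that is $(-1)^{|\alpha|}\partial_t^\alpha A\ge0$ for all
$\alpha$. A completely monotone function which is smooth on the closed orthant is
the Laplace transform of a unique positive measure on $[0,\infty)^R$, and all its
moments are finite \cite{Bochner}. Call these measures $\nu^{(r)}$. Uniqueness
gives $\lambda_{r'}\nu^{(r)}=\lambda_r\nu^{(r')}$, so away from the origin
$\nu^{(r)}=\lambda_r\nu$ for a single measure $\nu$. We have proved:

\begin{theorem}
\label{th:cm}
For all $R$ and $1\ge m_1\ge\dots\ge m_R\ge0$, one has
$(-1)^{|\alpha|-1}\partial_t^\alpha F\ge0$ on $[0,\infty)^R$ for every
$\alpha\ne0$. There are $\lambda^0\in[0,\infty)^R$ and a positive measure $\nu$ on
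$[0,\infty)^R\setminus\{0\}$, with finite moments of every order $\ge1$, such that
\begin{equation}
\label{eq:lk}
F(t)=\lambda^0\cdot t+\int\left(1-\rme^{-\lambda\cdot t}\right)\nu(\rmd\lambda).
\end{equation}
\end{theorem}

\subsection{Sign of the truncation error}
Appending a level, assume $m_R=t_R=0$. Then $p_\epsilon$ corresponds to the segment
\begin{equation}
\label{eq:path}
t(\epsilon)=\bigl(\epsilon t_1,\dots,\epsilon t_{R-1},(1-\epsilon)b\bigr),
\end{equation}
whose constant velocity we call $\dot t$. For $l\ge2$, (\ref{eq:lk}) gives
\begin{equation}
\frac{\rmd^l}{\rmd\epsilon^l}\,\Omega[p_\epsilon]
=(-1)^{l-1}\int(\lambda\cdot\dot t)^l\,\rme^{-\lambda\cdot t(\epsilon)}\,\nu(\rmd\lambda).
\end{equation}
The integral is nonnegative if $l$ is even or $b=0$. Taylor's formula, with the
remainder of order $l=K+1$, yields:

\begin{theorem}
\label{th:bd}
For odd $K\ge3$ and either expansion, $\Omega[p]\le\Omega_K[p]$ for every $p$, and
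so $f_K\le f$. For even $K$ and the PM expansion, $\Omega[p]\ge\Omega_K[p]$ for
every $p$, and so $f_K\ge f$.
\end{theorem}

\section{Stationarity equation:}
\label{sec:st}
Let $\rmd X_u=m(u)\Phi'(u,X_u)\,\rmd u+\rmd W_u$, with $X_0=0$ and $W$ a Brownian
motion, and set
\begin{equation}
\Gamma_p(u)=\E\,\Phi'(u,X_u)^2,\qquad \Lambda_p(u)=\E\,\Phi''(u,X_u)^2 .
\end{equation}
Here $\Lambda$ is the Replicon susceptibility. We use three standard facts
\cite{ACp,JT}; they are collected in Section 2 of \cite{Lop} and of \cite{Loph}.
\begin{itemize}
\item[(F1)] $\Omega$, $\Gamma(u)$ and $\Lambda(u)$ are continuous in $(\mu,u)$, for
weak convergence of measures on a bounded interval.
\item[(F2)] $\Gamma(0)=0$ and $\partial_u\Gamma=\Lambda$. Where $m$ is constant,
$\partial_u\Lambda=\E[\Phi'''^2-2m\Phi''^3]$ and
$\partial_u^2\Lambda=\E[\Phi''''^2-12m\Phi''\Phi'''^2+6m^2\Phi''^4]$.
\item[(F3)] The $\theta$ derivative of $\Omega$ at $(1-\theta)\mu+\theta\tilde\mu$ is
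$\frac12\int\Gamma(u)\,(\tilde m-m)(u)\,\rmd u$, with $\Gamma$ evaluated at that
measure.
\end{itemize}
Define the truncated functions
\begin{equation}
\Gamma_K(u)=[\Gamma_{p_\epsilon}(u_\epsilon)]_{K-1},\qquad
\Lambda_K(u)=[\Lambda_{p_\epsilon}(u_\epsilon)]_{K-2}.
\end{equation}
With $\gamma_\theta(\epsilon)=\Lambda_{p_\epsilon}(\theta(1-\epsilon)b)$, (F2) gives
\begin{equation}
\label{eq:split}
\Gamma_{p_\epsilon}(u_\epsilon)=(1-\epsilon)\,b\int_0^1\gamma_\theta(\epsilon)\,\rmd\theta
+\epsilon\int_0^u\Lambda_{p_\epsilon}(z_\epsilon)\,\rmd z .
\end{equation}
Taking Taylor polynomials,
\begin{equation}
\label{eq:g0}
\partial_u\Gamma_K=\Lambda_K,\qquad
\Gamma_K(0)=\frac{b}{(K-1)!}\int_0^1\gamma_\theta^{(K-1)}(0)\,\rmd\theta .
\end{equation}
Likewise, apply (F3), integrated in $\theta$, to the images of $\mu$ and
$\tilde\mu$ under $u\mapsto u_\epsilon$. The change of variable produces a factor
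$\epsilon$, and one finds that (F3) holds for the pair $(\Omega_K,\Gamma_K)$. The
derivative of ${\cal P}_K$ in the position $u$ of an atom of mass $\eta$ is thus
$\eta\,(T^2u-\Gamma_K(u))/2$. Accordingly, a {\it solution of order $K$} is an order
parameter $0\le Q\le1$ such that
\begin{equation}
\label{eq:st}
\Gamma_K(u)=T^2u\qquad\mbox{for all }u\in{\rm supp}\,\mu .
\end{equation}
We call it FRSB if ${\rm supp}\,\mu$ is an interval of positive length, that is if
$Q$ is continuous and not constant.

\subsection{The Replicon susceptibility}
Fix a boundary $u_j=\sum_{r>j}t_r$ between levels. Inserting levels, we may assume
$1\le j<R$ and $m_j=m_{j+1}$. Let $v$ have components $v_{j+1}=1$, $v_j=-1$ and
zero otherwise. Moving $t$ along $v$ moves $u_j$ and leaves $\mu$ unchanged.

The measure $(1-\eta)\mu+\eta\,\delta_{u_j}$ has the same $t$ and has parameters
$(1-\eta)m_r+\eta\,{\bf 1}\{r\le j\}$. For this measure (F3) gives
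$\partial_vF^\eta=\eta\,(1-\Gamma^\eta(u_j))/2$. Hence
$\partial_v[\Gamma^\eta(u_j)]=-2\eta^{-1}\partial_v^2F^\eta$, which is completely
monotone in $t$ by (\ref{eq:lk}). The left side is smooth in $(\eta,t)$, and at
$\eta=0$ it equals $\Lambda(u_j)$ by (F2). Therefore
\begin{equation}
\label{eq:lam}
\Lambda(u_j)=\int\rme^{-\lambda\cdot t}\,\nu_j(\rmd\lambda),\qquad\nu_j\ge0 .
\end{equation}

The derivatives of $F$ and $\Lambda(u_j)$ of a given order $l\ge1$ are thus largest
in modulus at $t=0$. There every level which is not differentiated can be deleted.
What remains is one of finitely many continuous functions of at most $l$ of the
$m_r$. So, with constants independent of $R$, $m$, $j$ and $t$,
\begin{equation}
\label{eq:unif}
|\partial_t^\alpha F|\le C_l,\qquad|\partial_t^\alpha\Lambda(u_j)|\le C_l
\qquad(|\alpha|=l).
\end{equation}

On an interval where $m$ is constant, $\partial_u=\partial_v$, and (\ref{eq:lam})
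shows that $\Lambda$ is log-convex. Letting $t\to0$ in (F2) gives
$\int(\lambda\cdot v)^2\,\rmd\nu_j=4+6m_j^2$. By (\ref{eq:unif}),
$\int(\lambda\cdot v)^2(\lambda\cdot t)\,\rmd\nu_j\le4C_3L$. Jensen's inequality
then gives
\begin{equation}
\partial_u^2\Lambda=\int(\lambda\cdot v)^2\,\rme^{-\lambda\cdot t}\,\rmd\nu_j
\ge4\,\rme^{-C_3L}.
\end{equation}
Let $e_l(z)=\sum_{i\le l}z^i/i!$. For even $l$ it has a positive minimum on the
real line. Moving $u$ shifts $\dot t$ along $v$ and does not change $t(0)$. For even
$K\ge4$ we obtain in the same way
\begin{equation}
\fl
\partial_u^2\Lambda_K=\int(\lambda\cdot v)^2\,\rme^{-\lambda\cdot t(0)}\,
e_{K-4}(-\lambda\cdot\dot t)\,\rmd\nu_j\ge4\,\rme^{-C_3b}\min e_{K-4}>0 .
\end{equation}
These bounds are uniform. They persist for a general $\mu$, which we approximate
by finitely supported measures carried by ${\rm supp}\,\mu$. This proves:

\begin{theorem}
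\label{th:rep}
For step functions, $\Lambda(u_j)$ is completely monotone in $t$. For every $p$, on
any interval whose interior has $\mu$-measure zero, $\Lambda$ is log-convex and
strictly convex. On such an interval $\Lambda_K$ is also strictly convex, for even
$K\ge4$ and either expansion.
\end{theorem}

In particular, a solution of even order $K\ge4$ which satisfies the Replicon
stability condition $\Lambda_K\le T^2$ on ${\rm supp}\,\mu$ has no jump. Across a gap
of the support the mean of $\Lambda_K$ would be $T^2$ by (\ref{eq:st}), and strict
convexity forbids this. The exact Parisi measure satisfies $\Gamma=T^2u$ and
$\Lambda\le T^2$ on its support \cite{ACp}, so the same argument recovers the
connectedness of the support proved in \cite{Lop}.

\subsection{The equation at the largest overlap}
\label{sec:top}
The average $\E\sech^nX_L$ equals $1-\Gamma(L)$ for $n=2$ and $\Lambda(L)$ for
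$n=4$. It is $B_R(t,0)$, where $B_0=\sech^ny$ and
\begin{equation}
\label{eq:lin}
\partial_{t_r}B_r=\frac12B_r''+m_r\,\phi_r'B_r',\qquad B_r|_{t_r=0}=B_{r-1}.
\end{equation}
In terms of $Y_r=U_rB_r$ the solution is
\begin{equation}
\label{eq:Y}
Y_0=\sech^{n-1}y,\qquad
Y_r=\rme^{-m_r^2t_r/2}\,H_{t_r}\left[\rme^{-d_r\phi_{r-1}}\,Y_{r-1}\right].
\end{equation}
We keep $m_R=0$, so that $B_R=Y_R$. By Section \ref{sec:inc} and \ref{app:joint},
\begin{equation}
\rme^{-d_r\phi_{r-1}}=\E\exp\left(-\lambda^{(r)}\cdot t+\rmi k_ry\right),
\end{equation}
where the random vector $\lambda^{(r)}\ge0$ has nonzero components only among the
first $r-1$. Setting $t=0$ shows that $k_r$ has characteristic function
$\sech^{d_r}y$, hence mean zero and variance $d_r$. Let $k_0$ have characteristic
function $Y_0$. Take $k_0$ and the pairs $(\lambda^{(r)},k_r)$ independent, and put
$\kappa_r=k_0+\dots+k_r$. Since $H_t$ multiplies $\rme^{\rmi\kappa y}$ by
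$\rme^{-t\kappa^2/2}$, iterating (\ref{eq:Y}) gives a random vector $\lambda$ with
\begin{equation}
\label{eq:walk}
B_R(t,0)=\E\,\rme^{-\lambda\cdot t},\qquad
\lambda_r\ge\kappa_r^2/2,\qquad\lambda_R=\kappa_R^2/2 .
\end{equation}
Along the segment (\ref{eq:path}) this becomes $\E[w\,\rme^{-\epsilon S}]$, with
\begin{equation}
w=\rme^{-b\kappa_R^2/2},\qquad S=\sum_{r<R}\lambda_rt_r-b\kappa_R^2/2 .
\end{equation}

Take $n=2$ and $L=p(1)$. Then $1-\Gamma_K(L)=\E[w\,e_{K-1}(-S)]$. For $s<0$ we have
$0<e_{K-1}(-s)\le\rme^{-s}$. For $s\ge0$, using $\rme^{-\theta}\ge1-\theta$,
\begin{equation}
\fl
(-1)^K\left(\rme^{-s}-e_{K-1}(-s)\right)
=\frac{s^K}{(K-1)!}\int_0^1(1-\theta)^{K-1}\rme^{-\theta s}\,\rmd\theta
\ge\frac{s^K}{(K-1)!\,(K+s)} .
\end{equation}
The last expression increases with $s$. At $s=(1+\delta)\rme K$, $0\le\delta\le1$,
it is at least $(1+\delta)^K\rme^{2K}/(20\sqrt K)$, because
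$K!\le\rme\sqrt K(K/\rme)^K$. Since $\E[w\,\rme^{-S}]\le1$, we arrive at
\begin{equation}
\label{eq:main}
\fl
1+|\Gamma_K(p(1))|\ \ge\ \frac{(1+\delta)^K\,\rme^{2K}}{20\sqrt K}\;
\E\Bigl[w\,{\bf 1}\{S\ge(1+\delta)\rme K\}\Bigr].
\end{equation}
For a solution the left side is at most $2$, by (\ref{eq:st}).

Two estimates will control the right side; $c$ and $C$ denote positive absolute
constants. First, $\sum_rd_r=1$, so Kolmogorov's inequality gives for every $j$
\begin{equation}
\label{eq:kol}
{\rm Prob}\Bigl(\max_{r\le j}|k_1+\dots+k_r|\le2\Bigr)\ge3/4 .
\end{equation}
Second, the law with characteristic function $\sech^xy$, $0<x\le1$, has density
\cite{HH}
\begin{equation}
\label{eq:dens}
\frac{2^{x-2}}{\pi\,\Gamma_{\rm E}(x)}
\left|\Gamma_{\rm E}\Bigl(\frac{x+\rmi k}{2}\Bigr)\right|^2
\ge c\,x\,|k|^{x-1}\rme^{-\pi|k|/2}\qquad(|k|\ge1).
\end{equation}
Here $\Gamma_{\rm E}$ is Euler's function, and the bound is Stirling's formula.

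\section{Expansion around the Replica Symmetric Solution:}
\label{sec:rs}
Let $b=\beta^2q>0$. We begin with the smallest overlap. By (\ref{eq:lam}) and
\ref{app:lim}, $\gamma_\theta(\epsilon)=\int\rme^{-\epsilon s}\rho_\theta(\rmd s)$
with $\rho_\theta\ge0$. For odd $K\ge3$ the integrand in (\ref{eq:g0}) is the even
moment $\int s^{K-1}\rmd\rho_\theta$, so $\Gamma_K(0)\ge0$.

If $\Gamma_K(0)=0$, then $\rho_\theta$ is concentrated at $s=0$ for almost every
$\theta$, whence $\gamma_\theta(0)=\gamma_\theta(1)=\Lambda_p(0)$. But
$\gamma_\theta(0)$ is $\Lambda(\theta b)$ for the measure $\delta_b$. This is
strictly convex in $\theta$ by Theorem \ref{th:rep}, and cannot be almost everywhere
constant. Thus $\Gamma_K(0)>0$, and (\ref{eq:st}) cannot hold at $u=0$.

We turn to large $K$ of either parity, with $T\ge T_0>0$ and so $b\le T_0^{-2}$.
Let $p$ be a step function with $p(1)-p(x)\ge14/K$ for some
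$x\ge\rme^{-\sqrt K}$. Inserting a level, let $j$ be the last index with $m_j=x$.
Then $\sum_{r\le j}t_r=p(1)-p(x)$. With $k=2K/\pi$, consider the three independent
events
\begin{equation}
\fl
k_0\in[k+2,k+3],\quad\max_{r\le j}|k_1+\dots+k_r|\le2,\quad
k_{j+1}+\dots+k_R\in[-k-1,-k].
\end{equation}
The last sum has characteristic function $\sech^xy$. By (\ref{eq:kol}) and
(\ref{eq:dens}), all three occur with probability at least $c\,x\,\rme^{-2K}/K$.
When they do, $\kappa_r\ge k$ for $r\le j$ and $|\kappa_R|\le5$. For large $K$ it
follows that
\begin{equation}
w\ge\rme^{-13b},\qquad S\ge28K/\pi^2-13b\ge1.04\,\rme K .
\end{equation}
Then (\ref{eq:main}) gives
$1+|\Gamma_K(p(1))|\ge c\,\rme^{-13b-\sqrt K}K^{-3/2}(1.04)^K$, which exceeds $2$
for large $K$. The same bound holds for a general $p$: round it up to finer and
finer grids which contain $p(x)$ and $p(1)$. We have obtained:

\begin{theorem}
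\label{th:rs}
Consider the RS expansion.

(a) For odd $K\ge3$ and every $0<T<1$, every solution has $Q(0)>0$.

(b) Given $T_0>0$, for all large $K$ and all $T_0\le T<1$, every solution satisfies
\begin{equation}
Q(1)-Q(x)<14\,T^2/K\qquad\mbox{for }x\ge\rme^{-\sqrt K}.
\end{equation}
\end{theorem}

The exact order parameter is not constant for $T<1$ \cite{Lop}. So at no fixed
$T<1$ can solutions of increasing order converge to it in $L^1$.

\section{Expansion around the Paramagnetic Solution:}
\label{sec:pm}
Now $b=0$, so that $w=1$, $S\ge0$ and $\Gamma_K(0)=0$. Put $c_*=\rme\pi^2/8$.

\subsection{Size of the coefficients}
We need upper bounds on $M_l=\E S^l/l!$. Let $\tilde B_r$ and $\tilde\phi_r$ be the
formal Taylor series at the origin of $B_r(-t,\rmi y)$ and $-\phi_r(-t,\rmi y)$.
Both have nonnegative coefficients. For $\tilde B_r$, this is because
$B_r=\rme^{-m_r\phi_r}Y_r$ is even in $y$ and of the form
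$\E\exp(-\lambda\cdot t+\rmi ky)$ with $\lambda\ge0$. For $\tilde\phi_r$, it is
because $\phi_r$ is alternating and the term free of $t$ is $-\ln\cos y$. Equation
(\ref{eq:lin}) becomes
\begin{equation}
\partial_{t_r}\tilde B_r=\frac12\tilde B_r''-m_r\,\tilde\phi_r'\tilde B_r' .
\end{equation}
The last term can only lower coefficients. By induction on the power of $t_r$, and
then on $r$, the series $\tilde B_R$ is bounded term by term by
$\exp(L\,\partial_y^2/2)\sec^ny$. Hence
\begin{equation}
\label{eq:maj}
M_l\le\frac{(L/2)^l}{l!}\,\frac{\rmd^{2l}}{\rmd y^{2l}}\sec^ny\,\Big|_{y=0},
\end{equation}
and (\ref{eq:lin}) at $t=y=0$ shows that equality holds for $l=1$. Since
$\E\,\rme^{-S}\le1-M_1+M_2$,
\begin{equation}
\label{eq:low}
\fl
\E\,\rme^{-S}\le1-L+2L^2\quad(n=2),\qquad
\E\,\rme^{-S}\le1-2L+7L^2\quad(n=4).
\end{equation}
For $n=4$, Cauchy's estimate on the circle $|y|=(1-1/2l)\,\pi/2$ gives
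$M_l\le C\,l^4\,l!\,(8L/\pi^2)^l$. Also
$e_{K-2}(-S)\le\rme^{-S}+S^{K-1}/(K-1)!$. Therefore, for every $p\le L$,
\begin{equation}
\label{eq:LK}
\fl
\Lambda_K(L)\le\overline\Lambda_K(L):=1-2L+7L^2+CK^4(K-1)!\,(8L/\pi^2)^{K-1}.
\end{equation}

\subsection{Absence of solutions}
Put $k=4K/\pi$ and $n=2$. By (\ref{eq:kol}) and (\ref{eq:dens}), with probability at
least $c\,\rme^{-2K}$ we have $k_0\ge k+2$ and $\kappa_r\ge k$ for all $r$. On this
event $S\ge8p(1)K^2/\pi^2$. Take $\delta=\ln K/K$. If $p(1)\ge(1+\delta)c_*/K$, the
right side of (\ref{eq:main}) is at least $c\,(1+\delta)^K/\sqrt K$, which diverges.
The bound extends to general $p$ by rounding, as before. So for large $K$ every
solution satisfies
\begin{equation}
\label{eq:cap}
p(1)<\frac{c_*}{K}\left(1+\frac{\ln K}{K}\right).
\end{equation}
If $K$ is even then $e_{K-1}(-S)\le\rme^{-S}$, and (\ref{eq:low}) gives
$\Gamma_K(L)\ge L-2L^2$ at $L=p(1)$. By (\ref{eq:st}) a nonzero solution therefore
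has $1-T^2\le2p(1)$. Together with (\ref{eq:cap}), this forces
$1-T<(c_*/K)(1+2\ln K/K)$ for large $K$.

\subsection{Construction of the FRSB solution}
Let $K\ge4$ be even, and suppose that $\overline\Lambda_K(L)<T^2$ for some
$0<L\le1$. By continuity, ${\cal P}_K$ has a minimizer $\mu$ among the probability
measures on $[0,L]$. For this measure put
\begin{equation}
\Delta(u)=\Gamma_K(u)-T^2u,\qquad V(u)=\int_u^L\Delta(z)\,\rmd z .
\end{equation}
By (F3) for $\Omega_K$, the derivative of ${\cal P}_K$ in the direction of
$\tilde\mu$ is $\frac12\int V\,\rmd(\tilde\mu-\mu)$. Every point of
${\rm supp}\,\mu$ therefore minimizes the $C^2$ function $V$ on $[0,L]$. At a support
point $u<L$ this gives $\Delta=0$ and $\partial_u\Delta\le0$; for $u=0$ we use
$\Delta(0)=0$. If $L$ is in the support it gives $\Delta(L)\ge0$, while
$\partial_u\Delta(L)<0$ by (\ref{eq:LK}). Three conclusions follow.

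(i) The support has no gap $(u_1,u_2)$. On a gap $\partial_u\Delta$ is strictly
convex by Theorem \ref{th:rep}, and it is nonpositive at both ends. It is then
negative inside, so $\Delta(u_2)<\Delta(u_1)=0$, a contradiction.

(ii) $p(0)=0$. Otherwise $m=0$ on $[0,p(0))$. For step functions (F2) gives
$\partial_u\Lambda_{p_\epsilon}(0)=\Phi'''(0,0)^2=0$ for all $\epsilon>0$. So
$\Lambda_K$ has zero slope at the origin and, being convex, is nondecreasing on
$[0,p(0)]$. This monotonicity passes to general $p$, and strict convexity makes it
strict. Hence $\partial_u\Delta<0$ on $[0,p(0))$ and $\Delta(p(0))<0$, a
contradiction.

(iii) $p(1)>0$. Indeed for $p=0$ we have $\partial_u\Delta(0)=1-T^2>0$.

The support is thus the nondegenerate interval $[0,p(1)]$, and by continuity
$\Delta$ vanishes on all of it. This is an FRSB solution.

It remains to choose $L$. For fixed even $K\ge4$, any small $L$ works once $T$ is
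close enough to $1$. For large $K$ take $L=(c_*/K)(1-7\ln K/K)$. Since
$(K-1)!\,(\rme/K)^{K-1}\le\sqrt K$, the last term of (\ref{eq:LK}) is
$\Or(K^{-5/2})$. Thus $\overline\Lambda_K(L)=1-2L+\Or(K^{-2})$, while
$T^2\ge1-2(1-T)$. Collecting the results:

\begin{theorem}
\label{th:pm}
Consider the PM expansion with $K$ even and sufficiently large. An FRSB solution
with $Q(0)=0$ exists whenever
\begin{equation}
0<1-T\le\frac{\rme\pi^2}{8K}\left(1-\frac{8\ln K}{K}\right),
\end{equation}
and $Q=0$ is the only solution whenever
\begin{equation}
1-T\ge\frac{\rme\pi^2}{8K}\left(1+\frac{2\ln K}{K}\right).
\end{equation}
For large $K$ of either parity, every solution at any $0<T<1$ obeys (\ref{eq:cap}).
\end{theorem}

\section{Discussion and Conclusions:}
\label{sec:con}
The good and the bad behaviour of the truncations have a common origin in the
representation (\ref{eq:lk}). Truncating $\Omega$ amounts to replacing an
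exponential by its Taylor polynomial under a positive measure. Positivity gives
the bounds and the convexity. The same positivity prevents any cancellation of the
tail of the measure, where the polynomial is a poor approximation. The tail is
fixed by the poles of $\sech y$ at $\pm\rmi\pi/2$, which is why the constant
$\pi^2/8$ anticipated in \cite{CR} appears. The two conditions at the largest
overlap then pin down the range of temperatures.

In summary, in zero field:
\begin{itemize}
\item Every odd order $K\ge3$, in either expansion, gives a lower bound on $f$ at
all $T<1$. The even orders of the PM expansion give upper bounds.
\item For the PM expansion at even order, the FRSB range has width asymptotic to
$\rme\pi^2/8K$. Adding terms eventually narrows it.
\item For the RS expansion, no odd order $K\ge3$ restores $Q(0)=0$, as was expected
in \cite{CD}. At fixed $T<1$, high orders of either parity suppress the symmetry
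breaking.
\end{itemize}

Theorem \ref{th:pm} is asymptotic, and the range may well widen over the first few
orders. We have not proved the existence of FRSB solutions for the RS expansion or
for odd $K$. Theorem \ref{th:rs}(a) leaves even orders open, and the constant $14$
is not claimed to be optimal.

\appendix
\section{From step functions to general $Q(x)$}
\label{app:lim}
Fix $L$ and $b$, and let $p\le L$ and $u\le L$. Consider the three functions
$\Omega[p_\epsilon]$, $\Lambda_{p_\epsilon}(u_\epsilon)$ and
$\gamma_\theta(\epsilon)$ of $\epsilon\in[0,1]$. For a step function, each of them
is $F$ (up to a linear term) or some $\Lambda(u_j)$, taken along a segment with
$\sum_r|\dot t_r|\le L+b$. For the second one splits a level at $u$. For the third
one splits the last level of (\ref{eq:path}) in the ratio $\theta:1-\theta$. By
(\ref{eq:unif}) their derivatives of each order are bounded, uniformly in $p$, $u$
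and $\theta$.

By (F1) the three functions converge pointwise when $(\mu,u,\theta)$ converges. The
Arzel\`a-Ascoli theorem shows first that they are smooth for every $p$, with the
same bounds. Applied again, it shows that all their $\epsilon$ derivatives are
continuous in $(\mu,u,\theta)$. By (\ref{eq:split}) the same holds for
$\Gamma_{p_\epsilon}(u_\epsilon)$. Hence $\Omega_K$, $\Gamma_K$ and $\Lambda_K$ are
well defined and continuous, and Taylor polynomials may be taken under the
integrals of Section \ref{sec:st}.

For a step function, let $\rho_\theta$ be the image of
$\rme^{-\lambda\cdot t(0)}\nu_j$ under $\lambda\mapsto\lambda\cdot\dot t$. The
integrals $\int s^{2l}(1+\rme^{-s})\,\rmd\rho_\theta
=\gamma_\theta^{(2l)}(0)+\gamma_\theta^{(2l)}(1)$ are bounded uniformly in $p$. These
measures are therefore tight, and each $s^l\rme^{-\epsilon s}$, $0\le\epsilon\le1$,
is uniformly integrable. Any weak limit represents $\gamma_\theta$, together with
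its derivatives, for the limiting $p$.

\section{Joint representation in $t$ and $y$}
\label{app:joint}
Let $A(0,0)=1$, and let $(-1)^{|\alpha|}\partial_t^\alpha A$ be PD for all $\alpha$,
including $\alpha=0$. This holds for $A=\rme^{-a\phi_r}$. Write
$A(t,y)=\int\rme^{\rmi ky}N_t(\rmd k)$. For smooth $\chi\ge0$ of compact support,
Parseval's formula expresses $\int\chi\,\rmd N_t$ as the integral of $A$ against a
rapidly decreasing function. One may differentiate under this integral, since a PD
function is bounded by its value at $y=0$. Thus $\int\chi\,\rmd N_t$ is completely
monotone, and equals $\int\rme^{-\lambda\cdot t}\,\nu_\chi(\rmd\lambda)$ with
$\nu_\chi\ge0$.

By uniqueness $\nu_\chi$ is linear in $\chi$, and its mass is $\int\chi\,\rmd N_0$.
This defines a positive bimeasure in $(\lambda,k)$ of total mass one. A positive
bimeasure on a product of Euclidean spaces comes from a measure on the product
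\cite{BCR}. Hence $A=\E\exp(-\lambda\cdot t+\rmi ky)$ with $\lambda\ge0$. All
moments are finite because $A$ is smooth up to $t=0$.

\end{document}
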